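# The Limits of Collaboration via Strategic Risk Aversion in Dynamic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic risk aversion has been proposed as a way to train agents that contribute more to a shared goal. The supporting theorem of Qu, Zhang, Lanzetti and Mazumdar says that, in one-shot quadratic aggregative games, the shared reward increases with risk aversion. We determine how far this extends when the game lasts several rounds. With a scalar state, it holds at every horizon if and only if there are two players. With three players, the unique equilibrium of a $T$-round game can switch $2^{T-1}$ times between almost full and almost no collaboration as risk aversion grows. In large teams, the shared loss can follow any positive continuous curve, up to scale and arbitrarily small error, on any compact range of positive risk aversion. Two guarantees survive for every team size $N$. A small amount of risk aversion raises every player's utility, and no amount multiplies the shared loss by more than $N^4/(16(N-1)^2)$. The latter bound is asymptotically attained.

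## 1 Introduction

Teams of learning agents often share a reward while paying individually for effort, so each agent would like its partners to do the work. Qu et al. [1] address this by making agents *strategically risk-averse*: each plans against unfavorable but plausible deviations of its partners. Their Theorem 4.1 shows that, in quadratic aggregative games with any number of players, more risk aversion gives more shared reward. Since utilities can rise as well, they call this a free lunch.

That theorem concerns a single decision, whereas the algorithm it motivates is run in Markov games. Time adds a second effect. An agent who expects cautious partners to work hard tomorrow has less reason to work today. We ask whether the theorem survives this effect in its most direct dynamic extension, where the same game is played over $T$ rounds and unfinished work carries over.

**Contributions:** The answer depends on the number of players.

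- **What survives (Theorem 4.2, Proposition 4.3):** For two players, the shared reward increases with risk aversion at every horizon. For any number of players, a small amount of risk aversion increases utility.
- **Exponentially many reversals (Theorem 4.5):** For every $N\ge3$, collaboration can switch on and off $2^{T-1}$ times, even in a time-invariant game with a terminal weight.
- **Arbitrary response curves (Theorem 4.6):** In large teams, the shared loss can have any continuous shape on a prescribed interval of positive risk aversion.
- **An asymptotically tight price (Theorem 4.7):** In the worst case, risk aversion multiplies the shared loss by $(1+o(1))N^2/16$. With a two-dimensional state there is no finite bound, even for two players (Proposition 4.8).

The equilibrium is unique in all our examples, so none of these effects comes from equilibrium selection.

## 2 Related Work

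Risk-averse quantal response equilibria (RQE) were introduced by Mazumdar, Panaganti and Shi [2]. The closest result to ours is the one-shot monotonicity theorem of [1], and our one-round calculation follows their Lemmas B.1 and B.2 and Proposition B.3.

Gains from strategic robustness have also been observed in other static games [3, 4]. Velasevic, Lanzetti and Mazumdar [5, 6] derive Riccati equations for strategically robust linear-quadratic dynamic games and report a free lunch numerically, including in a scalar two-player game. Their model has deterministic policies and a fixed quadratic deviation penalty. We use the entropic model of [1] and prove when the effect occurs and how badly it can fail.

Fershtman and Nitzan [7] showed that feedback strategies aggravate free-riding in dynamic public good provision. Salizzoni et al. [8] observe numerically that risk-neutral Riccati recursions of games need not converge. Theorem 4.6 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [9], which concerns policy functions. We borrow the name "price of risk aversion" from work on routing [10].

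## 3 Problem Setup

There are $N\ge2$ players and $T\ge1$ rounds. The state $z_t\in\mathbb R$ is the displacement from a common target, and $z_1\ne0$ is given. In round $t$, each player $i$ chooses $a_{i,t}\in\mathbb R$, and
$$y_t=z_t+\sum_{i=1}^N a_{i,t},\qquad z_{t+1}=\alpha_ty_t .$$
All players receive the shared reward $-\frac12q_ty_t^2$, and player $i$ pays $\frac12a_{i,t}^2$. We assume $\alpha_t>0$, $q_t\ge0$ and $q_T>0$. For $T=1$, this is the scalar game of [1, Section 4.1] with unit effort cost.

**Risk aversion and entropy regularization.** Fix $\epsilon>0$ and $\tau\ge0$. In a one-shot game with payoffs $f_i$, player $i$ evaluates mixed strategies by
$$-\frac1\tau\log\mathbb E_{a_{-i}\sim x_{-i}}\exp\big(-\tau\,\mathbb E_{a_i\sim x_i}f_i(a_i,a_{-i})\big)+\epsilon\,\mathrm{Ent}(x_i).\tag{1}$$
Here $\mathrm{Ent}$ is differential entropy, and the first term is the ordinary expectation when $\tau=0$. This is the dual form of the KL-penalized objective of [1]. As there, (1) equals $-\infty$ if $x_i$ has infinite variance or no density.

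**Definition 3.1.** A profile of Markov policies is an *RQE* if there are finite functions $V_{i,t}$, with $V_{i,T+1}=0$, such that the following holds in every round $t$ and state $z$. Each player's mixed strategy maximizes (1) for
$$f_i=-\tfrac12q_ty^2-\tfrac12a_i^2+V_{i,t+1}(\alpha_ty),\qquad y=z+\textstyle\sum_ja_j,$$
and the maximum equals $V_{i,t}(z)$.

This is the finite-horizon Bellman form of the objective in [1, Appendix D]. Finiteness excludes the degenerate equilibria that [1] also excludes. We call $\tau$ *admissible* if an RQE exists.

**Shared loss.** We study the negative of the expected shared reward when the equilibrium policies are played together:
$$L(\tau)=\frac12\sum_{t=1}^Tq_t\,\mathbb E[y_t^2].$$

## 4 Limits of the "Free Lunch" in Dynamic Games

Put $k=(N-1)\epsilon\tau$ and define
$$U(h,k)=\frac1h-\frac{k}{1+h},\qquad G(u)=\frac{u+1}{(u+N)^2},\qquad r(u)=\frac{u}{u+N}.$$
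The equilibrium is governed by the backward recursion
$$h_T=q_T,\qquad u_t=U(h_t,k),\qquad h_t=q_t+\alpha_t^2G(u_{t+1}).\tag{2}$$
All proofs are in Appendix A.

**Lemma 4.1 (equilibrium recursion).** *A value $\tau$ is admissible if and only if $u_T,\dots,u_1$ are all positive. The RQE is then unique. In round $t$ and state $z$, each player uses*
$$\mathcal N\Big(-\frac{z}{u_t+N},\ \frac{\epsilon}{1+h_t}\Big),$$
*and $V_{i,t}(z)=-\frac12G(u_t)z^2+\mathrm{const}$.*

Thus $r_t=r(u_t)$ is the fraction of the displacement that the team leaves in place, on average, in round $t$. A smaller $u_t$ means more effort. The number $G(u_t)$ measures how much a player dislikes carrying work into round $t$, and
$$G'(u)=\frac{N-2-u}{(u+N)^3}.\tag{3}$$
So $G$ is decreasing on $(0,\infty)$ when $N=2$, but has an interior maximum when $N\ge3$.

### 4.1 Risk Aversion Still Induces Collaboration Between Two Players

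With two players, higher effort tomorrow makes postponing work less attractive. The direct and dynamic effects of risk aversion therefore agree.

**Theorem 4.2 (two players collaborate at every horizon).** *If $N=2$, the admissible values of $\tau$ form an interval containing $0$, and $L$ is strictly decreasing on it.*

A local form of the free lunch holds for all team sizes. A player's *expected utility* is the expected shared reward minus their expected effort cost, without risk or entropy terms.

**Proposition 4.3 (mild risk aversion raises utility).** *For every $N$ and every game, each player's expected utility at the RQE has a strictly positive derivative at $\tau=0$.*

### 4.2 Three Players Can Reverse the Effect

For $N\ge3$, the partners may do so much of tomorrow's work that higher effort tomorrow makes postponing more attractive.

**Example 4.4.** Take $N=3$, $T=2$, $q_1=0$, $q_2=1$ and $\alpha_1=1/4$. At $\tau=0$ we have $u_2=1$, $G(u_2)=1/8$ and $u_1=128$. At $\epsilon\tau=1/2$ we have $u_2=1/2$, $G(u_2)=6/49$ and $u_1>129$. Risk aversion raises effort per unit of displacement in the second round and lowers it in the first.

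These reversals compound. Let $L_{\rm idle}$ be the shared loss when all actions are zero.

**Theorem 4.5 (exponentially many reversals).** *Let $N\ge3$, $\epsilon>0$ and $0<\eta<1/2$. There are $q,q',\alpha,\hat\tau>0$ such that the following holds for every $T\ge2$ and all sufficiently large $|z_1|$. In the game with $\alpha_t=\alpha$, $q_t=q$ for $t<T$, and $q_T=q'$, every $\tau\in[0,\hat\tau)$ is admissible. Moreover, there are $0<\tau_0<\tau_1<\dots<\tau_{2^{T-1}}<\hat\tau$ with*
$$L(\tau_j)\ge(1-\eta)L_{\rm idle}\quad(j\text{ even}),\qquad L(\tau_j)\le\eta L_{\rm idle}\quad(j\text{ odd}).$$

In particular, an increase of $O(2^{-T})$ in risk aversion can turn a team that nearly completes the task into one that achieves almost nothing. Exponential growth is the most possible, since (2) makes $L$ a rational function of $\tau$ of degree $2^{O(T)}$.

The reversals in this construction lie in a narrow range of $\tau$. In large teams, both the range and the curve can be prescribed.

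**Theorem 4.6 (any response curve occurs).** *Let $0<\tau_-<\tau_+$, let $\varphi:[\tau_-,\tau_+]\to(0,\infty)$ be continuous, and let $\eta>0$. There is a horizon $T$ such that, for every sufficiently large $N$, there are a $T$-round game and constants $\epsilon,C>0$ for which all of $[0,\tau_+]$ is admissible and*
$$\big|L(\tau)/C-\varphi(\tau)\big|\le\eta\qquad\text{for all }\tau\in[\tau_-,\tau_+].$$

### 4.3 The Price of Risk Aversion Is Quadratic in Team Size

By Theorem 4.5, the ratio $L(\tau')/L(\tau)$ is unbounded over $0<\tau<\tau'$ as soon as $N\ge3$. The comparison with risk-neutral play is better behaved. Let $\Pi_N$ be the supremum of $L(\tau)/L(0)$ over all $N$-player games, all horizons, all $\epsilon$ and all admissible $\tau$.

**Theorem 4.7 (price of risk aversion).** *For every $N\ge2$,*
$$\Pi_N\le\Big(\frac{N^2}{4(N-1)}\Big)^2 .$$
*Moreover, $\Pi_2=1$, $\Pi_N>1$ for every $N\ge3$, and $\Pi_N=(1+o(1))N^2/16$ as $N\to\infty$.*

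For example, risk aversion never multiplies the loss of three players by more than $81/64$, however long the game lasts.

The one-shot theorem of [1] holds in every dimension. Theorems 4.2 and 4.7 do not.

**Proposition 4.8 (no bound in two dimensions).** *Let states and actions lie in $\mathbb R^2$, with shared rewards $-\frac12\langle y_t,Q_ty_t\rangle$ for $Q_t\succeq0$ and costs $\frac12\|a_{i,t}\|^2$. Then $L(\tau)/L(0)$ is unbounded over games with $N=T=2$.*

## 5 Conclusion

Once work can be postponed, strategic risk aversion is guaranteed to increase the shared reward only in two-player teams. Larger teams with a scalar state keep a local utility gain and a horizon-free bound relative to risk-neutral play. Their performance at one positive degree of risk aversion, however, need not predict their performance at a nearby one.

## A Proofs for Section 4

### A.1 Preliminaries

**Proof of Lemma 4.1.** We use backward induction. If the claim holds after round $t$, the payoff in round $t$ is $-\frac12hy^2-\frac12a_i^2$ up to a constant, where $h=h_t>0$.

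Let $x_i$ have mean $m_i$ and variance $\sigma_i^2$, and let $S=\sum_{j\ne i}a_j$. Then (1) equals, up to that constant,
$$\Big[\epsilon\,\mathrm{Ent}(x_i)-\frac{1+h}2\sigma_i^2\Big]-\frac{m_i^2}2-\frac1\tau\log\mathbb E\exp\Big(\frac{\tau h}2(z+m_i+S)^2\Big).$$
For a fixed mean, the bracket is uniquely maximized by the Gaussian of variance $\epsilon/(1+h)$. At an equilibrium with finite values, every player therefore uses such a Gaussian.

It follows that $S$ is Gaussian with $\tau\operatorname{Var}S=k/(1+h)$. The last expectation is finite exactly when $u=1/h-\tau\operatorname{Var}S=U(h,k)$ is positive. In that case the objective is
$$-\frac{m_i^2}2-\frac{(z+\sum_jm_j)^2}{2u}$$
plus a constant independent of $z$ and the means. The same formula holds at $\tau=0$.

This expression is strictly concave in $m_i$. The first-order conditions $m_i=-(z+\sum_jm_j)/u$ have the unique solution $m_i=-z/(u+N)$. Substituting gives $-\frac12G(u)z^2$. ∎

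**Formulas for the loss.** Write $Y_t=\mathbb E[y_t^2]$. With the conventions $Y_0=z_1^2$ and $\alpha_0=1$, Lemma 4.1 gives
$$Y_t=r_t^2\alpha_{t-1}^2Y_{t-1}+\frac{N\epsilon}{1+h_t}.\tag{4}$$
Define $\ell_T=q_T$ and $\ell_t=q_t+\alpha_t^2r_{t+1}^2\ell_{t+1}$. Summing (4) with weights $q_t$ gives
$$L=\frac12r_1^2\ell_1z_1^2+\frac{N\epsilon}2\sum_{t=1}^T\frac{\ell_t}{1+h_t}.\tag{5}$$
The second term does not depend on $z_1$, so the first dominates as $|z_1|\to\infty$.

### A.2 Proof of Theorem 4.2

Let $\tau<\tau'$ with $\tau'$ admissible, and mark quantities at $\tau'$ by primes. Since
$$U(h,k)=\frac1h\Big(1-\frac{kh}{1+h}\Big),$$
the inequality $h_t\le h_t'$ implies $u_t>u_t'>0$. As $G$ is decreasing for $N=2$, this implies $h_{t-1}\le h_{t-1}'$.

Starting from $h_T=h_T'$, we find that $\tau$ is admissible and that $h_t\le h_t'$ and $r_t>r_t'$ for all $t$. Forward induction in (4) gives $Y_t>Y_t'$ for all $t\ge1$. Hence $L(\tau)>L(\tau')$. ∎

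### A.3 Proof of Proposition 4.3

Extend the definition of $h_t$ to $t=0$ with $q_0=0$ and $\alpha_0=1$. Set
$$p_T=q_T,\qquad p_{t-1}=q_{t-1}+\alpha_{t-1}^2\frac{1+p_tu_t^2}{(u_t+N)^2}.$$
Evaluating the policies of Lemma 4.1 backward shows that each player's expected utility is
$$-\frac12p_0z_1^2-\frac\epsilon2\sum_{t=1}^T\frac{1+Np_t}{1+h_t}.\tag{6}$$
At $k=0$ we have $u_t=1/h_t$, and hence $p_t=h_t$.

Let dots denote derivatives in $k$ at $0$. Then $\dot u_t=-u_t^2(\dot h_t+s_t)$, where $s_t=h_t^2/(1+h_t)>0$. Put $\chi_t=(u_t-N+2)/(u_t+N)$, which lies in $(-1,1)$. Differentiating the two recursions gives
$$\dot h_{t-1}=\alpha_{t-1}^2r_t^2\,\chi_t(\dot h_t+s_t),\qquad \dot p_{t-1}=\alpha_{t-1}^2r_t^2\big[\dot p_t-(1-\chi_t)(\dot h_t+s_t)\big].$$
Thus $D_t=\dot h_t-\dot p_t$ satisfies $D_{t-1}=\alpha_{t-1}^2r_t^2(D_t+s_t)$.

Since $\dot h_T=D_T=0$, induction gives $|\dot h_t|\le D_t$, strictly for $t<T$. Therefore $\dot p_t\le0$ for all $t$, and $\dot p_0<0$. The derivative of the $t$-th fraction in (6) is
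$$\frac{(N-1)\dot p_t-(1+Nh_t)D_t}{(1+h_t)^2}\le0 .$$
So (6) has a strictly positive derivative. ∎

### A.4 Proof of Theorem 4.5

We choose the game so that each step of (2) folds an interval over itself, and then apply the standard doubling argument for unimodal maps.

**Step 1: Parameters.** Let $c=N-2\ge1$. By (3), $G$ has its unique maximum $G^*$ at $c$. Choose $0<\delta\le1/6$ with $(1+\delta)^{-3}>1-\eta$ and $4\delta^2<\eta$. Choose $b$ such that
$$b\,\big(G^*-G(c\pm\delta)\big)\ge2N/\delta$$
for both signs. For a large number $K$, independent of $T$, set
$$\alpha^2=\frac b{K^2},\qquad q=\frac1K-\frac{bG^*}{K^2},\qquad q'=\frac1{K+c-3\delta},\qquad\hat\tau=\frac{K+1}{(N-1)\epsilon}.$$

Write $k=K+1-\mu$ and $1/h_t=K+d_t$. Direct substitution gives
$$u_t=(d_t+\mu)\,\frac{K+d_t}{K+d_t+1}.\tag{7}$$
Here $d_T=c-3\delta>0$. For $t<T$, we have $h_t=1/K-b(G^*-G(u_{t+1}))/K^2$, so
$$d_t\ge b\,\big(G^*-G(u_{t+1})\big)\ge0,$$
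with $d_t=0$ if $u_{t+1}=c$. Hence all $u_t$ are positive whenever $\mu>0$, that is, whenever $\tau<\hat\tau$.

**Step 2: Doubling.** Restrict to $\mu\in[\delta,5\delta]$. By (7), for $t<T$,
$$u_{t+1}=c\ \Longrightarrow\ u_t\le5\delta\le c-\delta,\qquad u_{t+1}=c\pm\delta\ \Longrightarrow\ u_t\ge N/\delta\ge c+\delta.\tag{8}$$
Call an interval of values of $\mu$ a *crossing* for $u_t$ if $u_t\le c-\delta$ at one endpoint and $u_t\ge c+\delta$ at the other. For large $K$, (7) shows that $[\delta,5\delta]$ is a crossing for $u_T$.

By continuity, any crossing for $u_{t+1}$ contains three ordered points at which $u_{t+1}$ equals $c-\delta,c,c+\delta$, or these values in reverse. By (8), $u_t$ is at least $N/\delta$ at the outer points and at most $5\delta$ at the middle one. This gives two crossings for $u_t$ with disjoint interiors.

Thus $u_2$ has $2^{T-2}$ crossings with disjoint interiors. Applying (8) once more yields $2^{T-1}+1$ ordered values of $\tau$ at which $u_1$ is alternately at least $N/\delta$ and at most $5\delta$. The first and last are of the former kind. At these values, $r_1\ge1/(1+\delta)$ and $r_1\le2\delta$, respectively.

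**Step 3: The loss.** Let $B=\sum_tq_t\alpha^{2(t-1)}$, so that $L_{\rm idle}=Bz_1^2/2$. For large $K$, uniformly in $T$,
$$q\le\ell_1\le B\le(1+\delta)q.$$
By (5), $L/L_{\rm idle}\to r_1^2\ell_1/B$ as $|z_1|\to\infty$. This limit is alternately at least $(1+\delta)^{-3}$ and at most $4\delta^2$. ∎

### A.5 Proof of Theorem 4.6

All functions in this subsection are functions of $\tau\in[0,\tau_+]$, and $\|\cdot\|$ is the supremum norm. We first study the recursion that arises as $N\to\infty$:
$$\hat u_t=\frac1{\hat h_t}-\tau,\qquad\hat h_t=\hat q_t+b_t\hat u_{t+1},\qquad\hat\ell_t=\hat q_t+b_t\hat u_{t+1}^2\hat\ell_{t+1}.\tag{9}$$
Here $\hat h_T=\hat\ell_T=\hat q_T>0$, and $\hat q_t\ge0$ and $b_t>0$ are constants. Call the recursion *valid* if $\hat u_2,\dots,\hat u_T$ are positive on $[0,\tau_+]$. Since $\hat h_t\hat u_t\le1$, induction gives $\hat\ell_t\le\hat h_t$ for every valid recursion.

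**Lemma A.1.** *Every positive continuous function is a uniform limit of functions $1/\hat h_1$ from valid recursions.*

*Proof.* Let $\mathcal F$ be the set of positive functions that are such limits. It contains the positive constants and is closed under positive uniform limits.

**Step 1: Elementary operations.** The following operations preserve $\mathcal F$:

- $v\mapsto Mv$ for $M>0$, by rescaling $\hat q_1$ and $b_1$;
- $v\mapsto1/(1/v+s)$ for $s\ge0$, by increasing $\hat q_1$;
- $v\mapsto1/(v-\tau)$ when $v>\tau$ everywhere, by prepending a round with $\hat q=0$ and $b=1$.

Since $M/(Mv-\tau)\to1/v$ as $M\to\infty$, inversion also preserves $\mathcal F$. Combining scaling, the third operation and inversion shows that $v-s\tau\in\mathcal F$ whenever $v\in\mathcal F$, $s>0$ and $v>s\tau$ everywhere.

**Step 2: A linearizing coordinate.** Put $w=(v-1)/(v+1)$, and let $\mathcal W$ be the image of $\mathcal F$. It contains $0$. We claim that it is preserved by:

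(a) $w\mapsto\lambda w\pm(1-\lambda)$, for $0<\lambda\le1$;

(b) $w\mapsto e^{a\tau}w$, for $a\ge0$, provided $\|e^{a\tau}w\|<1$.

The minus case of (a) is the operation $1/v\mapsto(1/v+1-\lambda)/\lambda$. Inversion sends $w$ to $-w$, which gives the plus case.

For (b), apply the operation
$$v\mapsto\Big(\frac1{v-s\tau/2}-\frac{s\tau}2\Big)^{-1}=v+\frac{s\tau}2(v^2-1)+O(s^2).$$
In the new coordinate it is $w\mapsto(1+s\tau)w+O(s^2)$, uniformly for $w$ in compact subsets of $(-1,1)$. Iterating it $n$ times with $s=a/n$ is an Euler scheme for $dw/ds=\tau w$. The exact trajectory stays in such a compact subset, so the iterates are defined for large $n$ and converge uniformly to $e^{a\tau}w$.

**Step 3: Exponential sums.** Let $P=\sum_{j=1}^nd_je^{a_j\tau}$, where $a_1\ge\dots\ge a_n\ge a_{n+1}=0$, and let $D=\sum_j|d_j|$. We show that
$$\|P\|+2D<1\quad\Longrightarrow\quad P\in\mathcal W.\tag{10}$$
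We maintain an element $Z/\sigma\in\mathcal W$, starting from $Z=0$ and $\sigma=1-D$. At step $j$, first replace $(Z,\sigma)$ by $(Z+d_j,\sigma+|d_j|)$. This is operation (a). Then multiply $Z$ by $e^{(a_j-a_{j+1})\tau}$, obtaining
$$Z=\sum_{i\le j}d_ie^{(a_i-a_{j+1})\tau}=e^{-a_{j+1}\tau}P-\sum_{i>j}d_ie^{(a_i-a_{j+1})\tau}.$$
All exponents in the last expression are nonpositive, so $\|Z\|\le\|P\|+D<1-D\le\sigma$. Operation (b) is therefore allowed. After step $n$, we have $Z=P$ and $\sigma=1$.

**Step 4: Density.** By scaling, it suffices to treat a target $v$ with $v(0)=1$. Then $w(0)=0$ and $\|w\|<1$. We use Phragmén's classical double-exponential approximation of a step function. Put $s_i=i\tau_+/m$ and $\Delta_i=w(s_i)-w(s_{i-1})$, and define
$$S_A(\tau)=\sum_{i=1}^m\Delta_i\Big(1-\exp\big(-e^{A(\tau-s_i)}\big)\Big).$$
As $A\to\infty$, the $i$-th bracket tends to $\mathbf 1[\tau>s_i]$, uniformly on $|\tau-s_i|\ge\tau_+/(2m)$. For each $\tau$, at most one index violates this inequality. Hence
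$$\limsup_{A\to\infty}\|S_A-w\|\le2\,\omega(\tau_+/m),$$
where $\omega$ is the modulus of continuity of $w$.

Expanding the outer exponential writes $S_A$ as a uniformly convergent series in the functions $e^{jA\tau}$, $j\ge1$. The absolute values of its coefficients sum to at most
$$\sum_{i=1}^m|\Delta_i|\big(\exp(e^{-As_i})-1\big),$$
which tends to $0$ as $A\to\infty$. Choose $m$ large, then $A$ large, and then truncate the series. This gives sums $P$ with both $\|P-w\|$ and $D$ arbitrarily small. By (10), $w\in\mathcal W$. ∎

**Prescribing the loss.** Extend $\varphi$ to a positive continuous function on $[0,\tau_+]$, and put $\psi=\varphi^{-1/2}$. For small $\zeta>0$, Lemma A.1 provides rounds $2,\dots,T$ with
$$\big\|1/\hat h_2-(\tau+\zeta^2\psi)\big\|\le\zeta^3.$$
Then $\hat u_2=\zeta^2\psi+O(\zeta^3)$ is positive on $[0,\tau_+]$. In particular, $\hat\ell_2\le\hat h_2<1/\tau_-$ on $[\tau_-,\tau_+]$.

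Prepend a round with $\hat q_1=\zeta^3$ and $b_1=1$. Then
$$\hat u_1=\frac{1+O(\zeta)}{\zeta^2\psi}>0\ \text{ on }[0,\tau_+],\qquad\hat\ell_1=\zeta^3+O(\zeta^4)\ \text{ on }[\tau_-,\tau_+].$$
The implied constants depend only on $\varphi$ and $\tau_\pm$. Fix $\zeta$ so small that $|\zeta\hat u_1^2\hat\ell_1-\varphi|\le\eta/3$ on $[\tau_-,\tau_+]$.

**Returning to the game.** Set
$$\epsilon=\frac{\sqrt N}{N-1},\qquad q_t=\frac{\hat q_t}{\sqrt N},\qquad\alpha_t^2=Nb_t,$$
so that $k=\sqrt N\tau$. We have $N^{3/2}G(\sqrt Nx)\to x$ uniformly on compact subsets of $(0,\infty)$. Backward induction over the fixed number of rounds therefore gives, uniformly on $[0,\tau_+]$,
$$\sqrt Nh_t\to\hat h_t,\qquad u_t/\sqrt N\to\hat u_t,\qquad\sqrt Nr_t\to\hat u_t,\qquad\sqrt N\ell_t\to\hat\ell_t.$$
For large $N$, the whole interval is admissible and $\zeta N^{3/2}r_1^2\ell_1$ is within $2\eta/3$ of $\varphi$ on $[\tau_-,\tau_+]$. By (5), it remains to take $C=z_1^2/(2\zeta N^{3/2})$ with $|z_1|$ large. ∎

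### A.6 Proof of Theorem 4.7

A superscript $0$ marks quantities at $\tau=0$, so $u_t^0=1/h_t^0$. Put
$$\lambda_t=\frac{h_t^0}{h_t},\qquad M_t=\max\{1,\lambda_t\},\qquad\Lambda=\frac{G(N-2)}{G(0)}=\frac{N^2}{4(N-1)}.$$

**Step 1: Upper bound.** We have $M_T=1$, and (2) gives
$$\frac{u_t}{u_t^0}\le M_t,\qquad M_{t-1}\le\max\Big\{1,\frac{G(u_t^0)}{G(u_t)}\Big\}.\tag{11}$$
We first show that $M_t\le\Lambda$ for all $t$, by backward induction. There are three cases.

- If $u_t\le N-2$, then $G(u_t)\ge G(0)$, so $G(u_t^0)/G(u_t)\le\Lambda$.
- If $N-2<u_t\le u_t^0$, this ratio is at most $1$.
- If $u_t>u_t^0$, the ratio is at most $u_t/u_t^0\le M_t$, because $uG(u)$ is increasing.

Next, let $f$ be either of the functions
$$r(u)=\frac u{u+N},\qquad\frac{r(u)}{G(u)}=\frac{u(u+N)}{u+1}.$$
In both cases $f$ is increasing and $f(u)/u$ is decreasing. Hence $f(u_t)/f(u_t^0)\le\max\{1,u_t/u_t^0\}\le M_t$. Together with (11), and with $M_0=1$, this gives
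$$r_tM_{t-1}\le r_t^0M_t\qquad(1\le t\le T).\tag{12}$$
This inequality prevents losses from compounding across rounds.

We also have $(1+h_t^0)/(1+h_t)\le M_t\le M_t^2$. Forward induction in (4), using (12), now yields $Y_t\le M_t^2Y_t^0\le\Lambda^2Y_t^0$. Thus $\Pi_N\le\Lambda^2$, and in particular $\Pi_2=1$.

**Step 2: A strict loss for every $N\ge3$.** Take $k=1$, which is always admissible because $U(h,1)=1/(h(1+h))$. Let $T=3$, $q_1=\alpha_1^2$, $q_2=0$ and $\alpha_2=N$.

As $q_3\to\infty$, both $u_3$ and $u_3^0$ tend to $0$, so $h_2,h_2^0\to1$. Hence $u_2\to1/2$ and $u_2^0\to1$. In the limit,
$$u_1-u_1^0\ge\frac1{\alpha_1^2}\Big(\frac1{1+G(1/2)}-\frac1{1+G(1)}\Big)-1.$$
Since $G(1/2)<G(1)$ for $N\ge3$, the right side is positive for small $\alpha_1$.

Moreover, $\ell_2^0=N^2q_3/(1+Nq_3)^2\to0$. So $\ell_1^0\to q_1$, whereas $\ell_1\ge q_1$. By (5), $L(\tau)>L(0)$ once $q_3$ and then $|z_1|$ are large.

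**Step 3: Asymptotic tightness.** Take $k=\sqrt N$ and $T=N^2$, and for now let $q_t=0$ for all $t<T$. The map $U(\cdot,k)$ sends $(0,1/(k-1))$ onto $(0,\infty)$. We can therefore choose $q_T$ and the $\alpha_t$, working backward, so that
$$u_t=N\ \ (t\ge5),\qquad u_4=u_2=1/N,\qquad u_3=u_1=N^{3/4}.$$
From (2),
$$u_t+k-1\le\frac1{h_t}\le u_t+k,\qquad u_t^0=\frac1{\lambda_th_t},\qquad\lambda_{t-1}=\frac{G(u_t^0)}{G(u_t)}.$$

For $t\ge5$ and $|\lambda_t-1|\le1/2$, these relations give
$$\Big|\lambda_{t-1}-\frac{4\lambda_t}{(1+\lambda_t)^2}\Big|\le e_N,$$
where $e_N\to0$ does not depend on $t$. It follows that $|\lambda_{t-1}-1|\le\frac12|\lambda_t-1|+e_N$. Since $\lambda_T=1$, for large $N$ we get $|\lambda_t-1|\le2e_N$ for all $t\ge4$.

Now use $G(u)\sim(1+u)/N^2$ when $u=o(N)$, and $G(u)\sim1/(4N)$ when $u\sim N$. Up to factors $1+o(1)$, the first four rounds are as follows.

| $t$ | $u_t$ | $1/h_t$ | $\lambda_t$ | $u_t^0$ |
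|---|---|---|---|---|
| 4 | $N^{-1}$ | $N^{1/2}$ | $1$ | $N^{1/2}$ |
| 3 | $N^{3/4}$ | $N^{3/4}$ | $N^{1/2}$ | $N^{1/4}$ |
| 2 | $N^{-1}$ | $N^{1/2}$ | $N^{-1/2}$ | $N$ |
| 1 | $N^{3/4}$ | $N^{3/4}$ | $N/4$ | $4N^{-1/4}$ |

In particular, $r_1/r_1^0\sim N/4$.

It remains to make the first round dominate the risk-neutral loss. When $q_t=0$,
$$\frac{\ell_t^0}{h_t^0}=\frac{u_{t+1}^0}{u_{t+1}^0+1}\cdot\frac{\ell_{t+1}^0}{h_{t+1}^0}.$$
As $u_t^0\le2N$ for $t\ge5$, we obtain $\ell_1^0\le e^{-N/3}h_1^0\le Ne^{-N/3}h_1$ for large $N$.

Now raise $q_1$ from $0$ to $1/N$ times the current value of $h_1$. This changes $h_1,h_1^0,u_1,u_1^0$ by factors $1+o(1)$ and leaves all later rounds unchanged. In the new game, $\ell_1\ge q_1$ and $\ell_1^0=(1+o(1))q_1$. Letting $|z_1|\to\infty$ in (5) gives
$$\Pi_N\ge\frac{r_1^2\,\ell_1}{(r_1^0)^2\,\ell_1^0}\ge(1-o(1))\frac{N^2}{16},$$
which matches Step 1. ∎

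### A.7 Proof of Proposition 4.8

The proof of Lemma 4.1 applies with a positive definite matrix $H$ in place of $h$. The optimal covariance is $\epsilon(I+H)^{-1}$, and the rest of the calculation separates in an eigenbasis of $H$. Hence (2) holds with $U$, $G$ and $r$ applied as matrix functions.

Take $\alpha_1=1$, and write $R_t=r(U(H_t,k))$. Then
$$L=\tfrac12\big\langle R_1z_1,\,(Q_1+R_2Q_2R_2)R_1z_1\big\rangle+\text{a term independent of }z_1.$$
We compare $k=0$ with $k=1$. Both are admissible, and
$$R_t=(I+2H_t)^{-1}\ \text{ at }k=0,\qquad R_t=(I+2H_t+2H_t^2)^{-1}\ \text{ at }k=1.$$

Let $e=(1,1)^\top$ and $e^\perp=(1,-1)^\top$, and set $Q_1=ee^\top$ and $Q_2=\operatorname{diag}(1/M,M)$. As $M\to\infty$, for both values of $k$,
$$R_2Q_2R_2\to0,\qquad H_1\to H:=ee^\top+\operatorname{diag}(0,1/4).$$
Choose $z_1=s(I+2H)e^\perp$. At $k=0$, the coefficient of $s^2$ in $L$ tends to $\frac12\langle e,e^\perp\rangle^2=0$. At $k=1$, it tends to
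$$\tfrac12\langle e,f(H)e^\perp\rangle^2,\qquad f(h)=\frac{1+2h}{1+2h+2h^2}.$$
The function $f$ is strictly decreasing on $(0,\infty)$, and $H$ has distinct positive eigenvalues. Thus $f(H)=aI+bH$ with $b\ne0$, and $\langle e,f(H)e^\perp\rangle=-b/4\ne0$. Taking $M$ and then $s$ large makes the ratio of losses arbitrarily large. ∎

## B Limitations

The negative results concern the shared reward, as does Theorem 4.1 of [1], and make no claim about utility net of effort. They describe exact equilibria of worst-case games, not the behavior of a particular training algorithm. Theorem 4.6 chooses $N$ and $\epsilon$ after the curve, and we do not know whether it holds for a fixed team size. The exact value of $\Pi_N$ for fixed $N\ge3$ also remains open.
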